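\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\tilde A}
\newcommand{\tP}{\tilde P}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tT}{\tilde T}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\err}{(\tilde A^{-1})_p-A_p^{-1}}

\title{\bf A Short Proof of the Perturbation Bound\\ for Low-Rank Inverse Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of a positive definite matrix $A$ is often replaced by its best rank-$p$ approximation $A_p^{-1}$. Tran and Vishnoi used contour integration to bound how far this approximation moves, in spectral norm, when $A$ is perturbed. We prove their theorem with two matrix identities and Weyl's inequality. The idea is to estimate the discarded part $A^{-1}-A_p^{-1}$, whose norm is exactly the small factor that the theorem requires. The proof lowers their constants from $4$ and $5$ to $8/3$ and $16/9$, and it allows larger noise. In their noise range, the bound it gives is within a factor $7/3$ of the worst-case error for every $A$. The same identities recover their extension to indefinite matrices and sharpen their refined bound for positive definite matrices.
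\end{abstract}

\tableofcontents

\section{Introduction}

Low-rank approximations of an inverse are useful when the full inverse is too large to store or apply. Let $A=\sum_{i=1}^n\lambda_iu_iu_i^\top$ be a real symmetric positive definite (PD) matrix, with $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $u_i$. The standard best rank-$p$ approximation of its inverse is
\[
A_p^{-1}:=\sum_{i>n-p}\lambda_i^{-1}u_iu_i^\top .
\]
If only a noisy matrix $\tA=A+E$ is available, one computes $(\tA^{-1})_p$ instead. \emph{How much error does this introduce?}

Tran and Vishnoi \cite[Theorem~2.1]{TV} answered this question in terms of the eigengap $\delta_{n-p}:=\lambda_{n-p}-\lambda_{n-p+1}$. They showed that, for symmetric $E$ with $4\|E\|\le\min\{\lambda_n,\delta_{n-p}\}$,
\begin{equation}\label{eq:TV}
\|\err\|\le\frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\lambda_{n-p}\,\delta_{n-p}} .
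\end{equation}
Their proof writes the error as a contour integral of resolvents and reduces it to a first-order term by a bootstrapping lemma. It then chooses a rectangle separating the $p$ smallest eigenvalues from the origin and from the rest of the spectrum, and estimates the integral along each side.

\paragraph{Our contributions.}
We prove a stronger form of \eqref{eq:TV}, Theorem~\ref{thm:main}, by multiplying out two matrix products and taking norms. The complete proof is in Section~\ref{sec:proof}. It uses no integral, series or limit, and the only perturbation result it quotes is Weyl's inequality.

The simplification comes from passing to the complement. We write $A_p^{-1}=A^{-1}-T$, where $T$ is the discarded part of the inverse. The change in $A^{-1}$ does not involve the eigengap. The gap therefore enters only through $T$, and $\|T\|=1/\lambda_{n-p}$ is the factor appearing in the second term of \eqref{eq:TV}.

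The rest of the paper is not needed for \eqref{eq:TV}. Sections~\ref{sec:sym} and~\ref{sec:refine} show that the argument also gives Theorems~4.1 and~5.2 of \cite{TV}, the latter with $r$ in place of $r^2$. Appendix~\ref{app:sharp} gives lower bounds.

\paragraph{Related work.}
The contour bootstrapping method of \cite{TV} was developed for eigenspaces by Tran and Vu \cite{TranVu}, and for low-rank approximation by Tran, Vishnoi and Vu \cite{TVV}. We know of no earlier proof of \eqref{eq:TV} other than the one in \cite{TV}.

Our two ingredients are classical, and we derive both in full. The formula for $T-\tT$ in Step~1 is a variant of Wedin's decomposition of a difference of pseudoinverses \cite[Theorem~2.1]{Wedin}. Step~2 is the one-sided case of the Davis--Kahan $\sin\Theta$ theorem \cite{DK}, with its usual short proof; see also \cite[Chapter~VII]{Bhatia}. The closest earlier argument is that of Hansen \cite{Hansen}, who combined tools of these two kinds to bound the perturbation of the pseudoinverse of a truncated singular value decomposition. That truncation keeps the \emph{largest} singular values of $A$, whereas $A_p^{-1}$ keeps the smallest. The discarded part $T$, however, is a pseudoinverse of Hansen's type, and our treatment of it is a symmetric version of his. What we add is the observation that \eqref{eq:TV} and the two extensions reduce to this elementary computation on the complement.

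\section{Theoretical results}\label{sec:results}

\paragraph{Setup.}
Throughout, $A$ and $E$ are real symmetric $n\times n$ matrices, $\tA:=A+E$, $\|\cdot\|$ is the spectral norm, and
\[
\eps:=\|E\| .
\]
Eigenvalues are listed in nonincreasing order, $\delta_i:=\lambda_i-\lambda_{i+1}$, and a tilde marks the corresponding object for $\tA$. Weyl's inequality \cite[Corollary~III.2.6]{Bhatia} states that
\[
|\tl_i-\lambda_i|\le\eps\qquad(1\le i\le n).
\]
Fix $1\le p\le n$. Except in Section~\ref{sec:sym}, $A$ is PD and $\delta_{n-p}>0$. As in \cite{TV}, we put $\lambda_0=\delta_0=+\infty$, and terms with an infinite denominator are zero. If $\tA$ has repeated eigenvalues, any ordered orthonormal eigenbasis may be used to define $(\tA^{-1})_p$.

\paragraph{Goal and classical baseline.}
Let $P$ be the orthogonal projector onto the span of $u_{n-p+1},\dots,u_n$. The obvious splitting of the error is
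\[
\err=(\tA^{-1}-A^{-1})\tP+A^{-1}(\tP-P).
\]
With the Davis--Kahan theorem, it gives a gap term of order $\eps/(\lambda_n\delta_{n-p})$, which is too large. For example, if $\lambda_n=1$, $\lambda_{n-p}=K$ and $\delta_{n-p}=1/K$ with $K$ large, this term is $K\eps$, while \eqref{eq:TV} gives $9\eps$. The task is to replace $\lambda_n$ by $\lambda_{n-p}$ in the gap term.

\paragraph{Main result.}
The following theorem contains \eqref{eq:TV}.

\begin{theorem}[\bf Perturbation bound for PD matrices]\label{thm:main}
If $\eps<\min\{\lambda_n,\delta_{n-p}\}$, then
\begin{equation}\label{eq:main}
\|\err\|\le
\frac{\eps}{\lambda_n(\lambda_n-\eps)}
+\frac{\eps}{\lambda_{n-p}(\lambda_{n-p}-\eps)}
+\frac{\eps}{(\lambda_{n-p}-\eps)(\delta_{n-p}-\eps)} .
\end{equation}
In particular, if $4\|E\|\le\min\{\lambda_n,\delta_{n-p}\}$, then
\begin{equation}\label{eq:constants}
\|\err\|\le\frac83\cdot\frac{\|E\|}{\lambda_n^2}+\frac{16}{9}\cdot\frac{\|E\|}{\lambda_{n-p}\,\delta_{n-p}} .
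\end{equation}
\end{theorem}

\paragraph{Sharpness.}
The first term of \eqref{eq:main} is the classical bound for the full inverse, and it equals the error caused by $E=-\eps u_nu_n^\top$. When $4\eps\le\delta_{n-p}$, the whole right side of \eqref{eq:main} is at most $7/3$ times the largest error over perturbations of norm $\eps$. This holds for each fixed $A$ and $p$; see Proposition~\ref{prop:sharp}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By Weyl's inequality, $\tA$ is PD. Define
\[
P:=\sum_{i>n-p}u_iu_i^\top,\qquad Q:=I-P,\qquad T:=A^{-1}Q=A^{-1}-A_p^{-1},
\]
and define $\tP,\tQ,\tT$ from $\tA$ in the same way. The matrices $A,P,Q,T$ commute, as do their counterparts for $\tA$. Note that $\|T\|=1/\lambda_{n-p}$ and $\|AP\|=\lambda_{n-p+1}$.

\paragraph{Step 1: Passing to the discarded part.}
Substituting $E=\tA-A$ gives
\[
\tA^{-1}EA^{-1}=A^{-1}-\tA^{-1},\qquad \tT ET=(I-\tP)T-\tT(I-P).
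\]
The error equals $(\tA^{-1}-A^{-1})+(T-\tT)$, so
\begin{equation}\label{eq:identity}
\err=-\tA^{-1}EA^{-1}+\tT ET+(\tP T-\tT P).
\end{equation}
By Weyl's inequality, the norms of the first two terms are at most the first two terms of \eqref{eq:main}. If $p=n$, then $T=\tT=0$ and \eqref{eq:main} follows. So let $p<n$.

\paragraph{Step 2: Bounding the overlap of the eigenspaces.}
Since $\tQ=\tT\tA$ and $\tT=\tT\tQ$,
\begin{equation}\label{eq:second}
\tQ P=\tT(A+E)P=\tT\big[(\tQ P)(AP)+EP\big].
\end{equation}
Taking norms gives $\tl_{n-p}\|\tQ P\|\le\lambda_{n-p+1}\|\tQ P\|+\eps$. Exchanging $A$ and $\tA$ gives $\lambda_{n-p}\|Q\tP\|\le\tl_{n-p+1}\|Q\tP\|+\eps$. Hence, by Weyl's inequality,
\begin{equation}\label{eq:overlap}
\max\{\|\tQ P\|,\|Q\tP\|\}\le\frac{\eps}{\delta_{n-p}-\eps}.
\end{equation}

\paragraph{Step 3: Completing the proof.}
The matrices $\tP T=\tP TQ$ and $\tT P=\tQ\tT P$ have orthogonal column spaces and orthogonal row spaces. The norm of their difference is therefore the larger of their norms.\footnote{The triangle inequality would also suffice for \eqref{eq:TV}. It replaces $16/9$ in \eqref{eq:constants} by $32/9<5$.} Since $\tP T=(Q\tP)^\top T$ and $\tT P=\tT(\tQ P)$,
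\begin{equation}\label{eq:cross}
\|\tP T-\tT P\|\le\frac{\max\{\|\tQ P\|,\|Q\tP\|\}}{\lambda_{n-p}-\eps}.
\end{equation}
By \eqref{eq:overlap}, this is at most the third term of \eqref{eq:main}, which proves \eqref{eq:main}.

If $4\eps\le\min\{\lambda_n,\delta_{n-p}\}$, then $t-\eps\ge3t/4$ for $t\in\{\lambda_n,\lambda_{n-p},\delta_{n-p}\}$. Each of the first two terms of \eqref{eq:main} is then at most $4\eps/(3\lambda_n^2)$, and the third is at most $16\eps/(9\lambda_{n-p}\delta_{n-p})$. This proves \eqref{eq:constants}. \qed

\section{Extension of Theorem~\ref{thm:main} to indefinite matrices}\label{sec:sym}

Now let $A$ be symmetric and invertible, with singular values $\sigma_1\ge\dots\ge\sigma_n$, and suppose that $\sigma_{n-p}>\sigma_{n-p+1}$. The $p$ eigenvalues of smallest modulus are consecutive, say $\lambda_{j+1},\dots,\lambda_{j+p}$, and $A_p^{-1}=\sum_{i=j+1}^{j+p}\lambda_i^{-1}u_iu_i^\top$. We use the further conventions $\sigma_0=\delta_n=|\lambda_{n+1}|=+\infty$.

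\begin{theorem}[\bf Perturbation bound for symmetric matrices]\label{thm:sym}
If $\eps<\sigma_n$ and $2\eps<\sigma_{n-p}-\sigma_{n-p+1}$, then
\begin{equation}\label{eq:sym}
\|\err\|\le\frac{2\eps}{\sigma_n(\sigma_n-\eps)}
+\frac{\eps}{(\lambda_j-\eps)(\delta_j-\eps)}
+\frac{\eps}{(|\lambda_{j+p+1}|-\eps)(\delta_{j+p}-\eps)} .
\end{equation}
\end{theorem}

Theorem~4.1 of \cite{TV} also assumes $4\eps<\min\{\sigma_n,\delta_j,\delta_{j+p}\}$. In that case, \eqref{eq:sym} is at most
\[
\frac{8\eps}{3\sigma_n^2}+\frac{16\eps}{9\lambda_j\delta_j}+\frac{16\eps}{9|\lambda_{j+p+1}|\delta_{j+p}} .
\]
This implies their bound, because $\sigma_n^{-2}\le\lambda_k^{-2}+\lambda_{k+1}^{-2}$ when $\lambda_k>0>\lambda_{k+1}$.

\paragraph{Proof of Theorem~\ref{thm:sym}.}
The retained eigenvalues have modulus at most $\sigma_{n-p+1}$. Those with index at most $j$ are at least $\sigma_{n-p}$, and those with index above $j+p$ are at most $-\sigma_{n-p}$. In particular, $\delta_j,\delta_{j+p}>2\eps$. By Weyl's inequality, $\tA$ is invertible and $(\tA^{-1})_p$ retains the same indices.

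Let $Q_+$, $P$ and $Q_-$ be the sums of $u_iu_i^\top$ over $i\le j$, over $j<i\le j+p$ and over $i>j+p$, respectively. Put $Q:=Q_++Q_-$ and $T:=A^{-1}Q$. Identity \eqref{eq:identity} is unchanged, and each of its first two terms has norm at most $\eps/(\sigma_n(\sigma_n-\eps))$.

If $j\ge1$, apply \eqref{eq:overlap} to $A+sI$ for large $s$, with $n-j$ in place of $p$. The shift preserves eigenvectors and gaps. Since $P=(I-Q_+)P$ and $\tP=(I-\tQ_+)\tP$, we obtain
\[
\max\{\|\tQ_+P\|,\|Q_+\tP\|\}\le\frac{\eps}{\delta_j-\eps}.
\]
Thus $\|\tA^{-1}\tQ_+P\|$ and $\|A^{-1}Q_+\tP\|$ are at most the second term of \eqref{eq:sym}; for $j=0$ they vanish. Replacing $(A,E)$ by $(-A,-E)$ bounds $\|\tA^{-1}\tQ_-P\|$ and $\|A^{-1}Q_-\tP\|$ by the third term. So $\|\tT P\|$ and $\|\tP T\|$ are both at most the sum of these two terms. By the orthogonality in Step~3, so is $\|\tP T-\tT P\|$. \qed

\section{Refinement of Theorem~\ref{thm:main}}\label{sec:refine}

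Let $A$ be PD again. The bound improves when $E$ is small on the bottom eigenspace of $A$. Following \cite{TV}, let $r\in\{p,\dots,n\}$ be the smallest integer with $\lambda_{n-r}\ge2\lambda_{n-p+1}$, and let $x:=\max_{i,j>n-r}|u_i^\top Eu_j|$. Put
\[
R:=\sum_{i>n-r}u_iu_i^\top,\qquad \eta:=\|RER\| .
\]
Then $\eta\le rx$, since $\eta$ is the norm of an $r\times r$ matrix whose entries have modulus at most $x$.

\begin{theorem}[\bf Refined bound for PD matrices]\label{thm:refine}
If $4\eps\le\min\{\lambda_n,\delta_{n-p}\}$, then
\[
\|\err\|\le\frac{11\eps}{\lambda_n\lambda_{n-r}}+\frac{3\eta}{\lambda_n^2}+\frac{2\eta}{\lambda_{n-p}\,\delta_{n-p}} .
\]
\end{theorem}

Theorem~5.2 of \cite{TV} is this bound with $r^2x$ in place of $\eta$ and with unspecified constants.

\paragraph{Proof of Theorem~\ref{thm:refine}.}
Let $S:=I-R$. We have $\tT ET=\tQ(\tA^{-1}EA^{-1})Q$ and $\tA^{-1}=(I-\tA^{-1}E)A^{-1}$, where $\|I-\tA^{-1}E\|\le4/3$. Since $E=RER+RES+SE$, the first two terms of \eqref{eq:identity} together have norm at most
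\begin{equation}\label{eq:firsttwo}
\frac83\,\|A^{-1}EA^{-1}\|\le\frac{8\eta}{3\lambda_n^2}+\frac{16\eps}{3\lambda_n\lambda_{n-r}} .
\end{equation}
This settles the case $p=n$, so let $p<n$.

Split $Q=S+(R-P)$. For $W=S$ and for $W=R-P$, the computation in \eqref{eq:second} gives
\[
W\tP=A^{-1}W\big[(W\tP)(\tA\tP)-WE\tP\big].
\]
Take $\mu=\lambda_{n-r}$ in the first case and $\mu=\lambda_{n-p}$ in the second, so that $\|A^{-1}W\|\le1/\mu$. Then
\[
\|W\tP\|\le\frac{\|WE\tP\|}{\mu-\lambda_{n-p+1}-\eps}\le\frac{4\|WE\tP\|}{3(\mu-\lambda_{n-p+1})},
\]
because $\mu-\lambda_{n-p+1}\ge\delta_{n-p}\ge4\eps$. For $W=S$, the definition of $r$ yields $\|S\tP\|\le8\eps/(3\lambda_{n-r})$. For $W=R-P$, we have $\|WE\tP\|\le\eta+\eps\|S\tP\|$. Adding the two contributions,
\[
\|Q\tP\|\le\frac43\|S\tP\|+\frac{4\eta}{3\delta_{n-p}}\le\frac{32\eps}{9\lambda_{n-r}}+\frac{4\eta}{3\delta_{n-p}} .
\]
Write $P=UU^\top$ and $\tP=\tilde U\tilde U^\top$, where $U$ and $\tilde U$ each have $p$ orthonormal columns. Both $\|Q\tP\|^2$ and $\|\tQ P\|^2$ equal $1-\sigma_{\min}(U^\top\tilde U)^2$. Hence \eqref{eq:cross} gives
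\[
\|\tP T-\tT P\|\le\frac{128\eps}{27\lambda_{n-p}\lambda_{n-r}}+\frac{16\eta}{9\lambda_{n-p}\delta_{n-p}} .
\]
Add this to \eqref{eq:firsttwo}, and use $\lambda_{n-p}\ge\lambda_n$ and $16/3+128/27<11$. \qed

\section{Conclusion, limitations, and future work}

The Tran--Vishnoi bound follows from elementary matrix algebra once $A_p^{-1}$ is written as the full inverse minus its discarded part. Step~1 is specific to the function $1/z$, so the argument does not replace contour methods for general matrix functions, such as those in \cite{TVV}. We have not treated the indefinite version of the refined bound \cite[Theorem~5.1]{TV}. Nor have we found the exact worst-case error for a given $A$, which would close the remaining factor in Proposition~\ref{prop:sharp}.

\appendix

\section{Sharpness of Theorem~\ref{thm:main}}\label{app:sharp}

For $p=n$, the perturbation $E=-\eps u_nu_n^\top$ gives equality in \eqref{eq:main}. For the other ranks we have the following.

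\begin{proposition}\label{prop:sharp}
Let $A$ be PD, $p<n$ and $0<\eps<\min\{\lambda_n,\delta_{n-p}\}$. Some symmetric $E$ with $\|E\|=\eps$ satisfies
\[
\|\err\|=L:=\max\left\{\frac{\eps}{\lambda_n(\lambda_n-\eps)},\ \frac{\eps}{\lambda_{n-p+1}\,\delta_{n-p}}\right\}.
\]
If $4\eps\le\delta_{n-p}$, the right side of \eqref{eq:main} is at most $7L/3$.
\end{proposition}

\paragraph{Proof.}
Write $c:=\lambda_{n-p}$ and $\delta:=\delta_{n-p}$, so that $\lambda_{n-p+1}=c-\delta$. The choice $E=-\eps u_nu_n^\top$ gives the first value in the maximum.

For the second value, let $u:=u_{n-p+1}$ and $w:=u\cos\theta+u_{n-p}\sin\theta$, where $\sin\theta=\eps/\delta$. Take $E:=\delta(uu^\top-ww^\top)$. Since $\|uu^\top-ww^\top\|=\sin\theta$, we have $\|E\|=\eps$. On the plane spanned by $u$ and $u_{n-p}$, the matrices $A$ and $\tA$ act as $cI-\delta uu^\top$ and $cI-\delta ww^\top$. They agree on its orthogonal complement. The error is therefore $(ww^\top-uu^\top)/(c-\delta)$, which has norm $\eps/((c-\delta)\delta)$.

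Finally, $c(c-\eps)-(c-\delta)(c+\delta-\eps)=\delta(\delta-\eps)>0$. So when $4\eps\le\delta$, the last two terms of \eqref{eq:main} add up to
\[
\frac{\eps\,(c+\delta-\eps)}{c(c-\eps)(\delta-\eps)}\le\frac{\eps}{(c-\delta)(\delta-\eps)}\le\frac43L .
\]
The first term of \eqref{eq:main} is at most $L$, which gives the total $7L/3$. \qed

\end{document}
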